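# Sharp lower bounds and optimal augmented block designs for unreplicated test treatments

Claude

*Autonomous unpublished manuscript*

*Abstract*: We strengthen all three lower bounds of Mukerjee (2023) on the *A*-criteria for augmented block designs. The competing class is unchanged and includes non-binary and unequally replicated designs for the controls. Every BIB design and every linked block design attains the three new bounds simultaneously, and is therefore exactly optimal for control versus control, test versus test and control versus test comparisons. For test versus test comparisons, the bound is nearly attainable at all parameter values: with $b$ blocks, an explicit design always has efficiency at least $1-1/(b-1)$. Consequences for the *MV*-criteria are also given.

## 1. Introduction

In an early generation variety trial, the seed of a new line may suffice for just one plot. An augmented block design accommodates such test treatments by placing them in the blocks of a design for some controls. The latter design, called the primal, supplies all the information on block effects. It therefore governs the precision of control versus control (*cc*), test versus test (*tt*) and control versus test (*ct*) contrasts. Of these, the *tt* contrasts matter most, followed by the *ct* contrasts.

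The subject goes back to Federer (1961) and Federer and Raghavarao (1975), among others. Herzberg and Jarrett (2007) studied optimality within a class of equireplicate primals, and Haines (2021) gave general variance formulae and search algorithms. Mukerjee (2023, Theorem 1) then bounded the three *A*-criteria from below over all connected primals. Those bounds show that BIB designs and their duals, the linked block designs, are highly efficient. Outside the symmetric case, however, they establish optimality of each kind of design under only one criterion. Bailey and Mukerjee (2026) use the same trace inequalities in a related problem on partial replication.

The *cc* criterion is the usual *A*-criterion of the primal. Under it, BIB designs are well known to be optimal, and linked block designs are optimal among equireplicate designs (Shah, Raghavarao and Khatri, 1976). Bagchi and Bagchi (2001) removed the restriction to equal replication for a large class of linked block designs.

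Our contributions are the following.

(a) We obtain closed-form bounds that are never below those of Mukerjee (2023). For incomplete blocks, the *ct* bound is always strictly larger.

(b) We show that the *cc* and *ct* bounds are attained precisely by BIB and linked block designs, and that these designs also attain the *tt* bound. Each of them is thus optimal under all three criteria. In particular, the *A*-optimality result of Bagchi and Bagchi (2001) extends to every linked block design.

(c) We determine the minimum of the *tt* criterion to within a relative error $1/(b-1)$, uniformly in all the other parameters. This rests on a new inequality, which reflects the integrality of the design problem, and on a direct construction.

To illustrate (b), take 15 controls in 6 blocks of size 5. The earlier bounds assign the linked block design *cc* and *ct* efficiencies of 0.942 and 0.976. We show that both are really 1. To illustrate (c), take 150 controls in 100 blocks of size 3, with one test treatment per block. The earlier bound on the *tt* criterion is 3.320, whereas we locate its minimum between 3.454 and 3.485.

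Section 2 fixes the notation, and Section 3 derives the bounds. Section 4 examines their attainment, and Section 5 deals with the *MV*-criteria. Section 6 lists what remains open. The inequality behind (c) is proved in the appendix.

## 2. Preliminaries

The primal $d$ has $v$ controls in $b$ blocks of size $k$, and each block receives $s$ further plots for unreplicated test treatments. Block and treatment effects are fixed and additive, and errors are uncorrelated with common variance $\sigma^2$. All variances are expressed in units of $\sigma^2$.

Let $D=D(b,v,k)$ be the class of all connected primals. We assume that $b\ge3$ and $2\le k<v$; for $k\ge v$, see Remark 1. Put
$$\bar r=bk/v,\qquad n=bk-v .$$
Connectedness requires $n\ge b-1$, or equivalently $v-k\le(b-1)(k-1)$, and this is assumed too.

Let $N=(n_{ij})$ be the $v\times b$ incidence matrix, $r_1,\dots,r_v$ the replications, and $R=\mathrm{diag}(r_1,\dots,r_v)$. The intrablock matrices of $d$ and its dual are $C=R-k^{-1}NN^T$ and $\tilde C=kI_b-N^TR^{-1}N$. A superscript $+$ denotes the Moore–Penrose inverse. With $1_b$ the vector of ones, define
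$$Q=I_b-b^{-1}1_b1_b^T,\qquad a_i=r_i^{-1}(n_{i1},\dots,n_{ib})^T-b^{-1}1_b,\qquad P=\sum_i r_ia_ia_i^T .$$
Direct calculation, with $n_{ij}^2\ge n_{ij}$, gives
$$\tilde C=kQ-P,\qquad a_i^T1_b=0,\qquad \sum_i r_ia_i=0,\qquad \|a_i\|^2\ge \frac1{r_i}-\frac1b. \tag{1}$$
The last relation is an equality for all $i$ exactly when $d$ is binary. By (1), the $a_i$ span a space of dimension at most
$$\rho=\min(b,v)-1 .$$

Write
$$T=\mathrm{tr}(\tilde C^+),\quad S=\sum_i a_i^T\tilde C^+a_i,\quad \bar a=\frac1v\sum_i a_i,\quad \Delta=\sum_i\frac1{r_i}-\frac v{\bar r}=\sum_i r_i\Big(\frac1{r_i}-\frac1{\bar r}\Big)^2 .$$
By equations (5)–(7) of Mukerjee (2023), the average variances of the three types of contrasts are
$$A_{cc}=\frac{2\,\mathrm{tr}(C^+)}{v-1},\qquad A_{tt}(s)=2\Big(1+\frac{sT}{bs-1}\Big),\qquad A_{ct}=1+\frac1{\bar r}+\frac Tb+\frac{S+\Delta}v. \tag{2}$$

The control means are uncorrelated with the estimated block contrasts. So the estimated difference between controls $i\ne l$ has variance $r_i^{-1}+r_l^{-1}+(a_i-a_l)^T\tilde C^+(a_i-a_l)$. Summing over pairs and dividing by $v$ gives
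$$\mathrm{tr}(C^+)=\frac{v-1}{\bar r}+\Big(1-\frac1v\Big)\Delta+\sum_i(a_i-\bar a)^T\tilde C^+(a_i-\bar a). \tag{3}$$

Two elementary facts will be used repeatedly. First, if $y^T1_b=0$, then for every vector $f$,
$$y^T\tilde C^+y\ge 2f^Ty-f^T\tilde Cf, \tag{4}$$
with equality when $\tilde Cf=y$. This is the Dirichlet principle in the electrical interpretation of block designs (Tjur, 1991; Bailey and Cameron, 2013).

Second, for integers $x\ge y\ge1$, let $H(x,y)$ be the least possible sum of reciprocals of $y$ positive integers with total $x$. For positive integers $u$ and $m$, we have $1/u\ge(2m+1-u)/\{m(m+1)\}$, with equality at $u=m$ and $u=m+1$. Hence
$$H(x,y)=\max_{m=1,2,\dots}\frac{(2m+1)y-x}{m(m+1)}, \tag{5}$$
and the maximum occurs at $m=\lfloor x/y\rfloor$. In particular,
$$\Delta\ge\Delta_0:=H(bk,v)-v/\bar r\ge0 .$$

## 3. Lower bounds on the *A*-criteria

*3.1 The bounds*

The following quantities depend only on $b$, $v$ and $k$:
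$$p=\frac{v-k}{\rho},\qquad t=\min\Big\{\frac1{k-p},\frac2k\Big\},\qquad \gamma=2t-kt^2,$$
$$G=\frac{(v-k)(\gamma+pt^2)}{\bar r},\qquad \kappa=\max\Big\{0,\ 1+\gamma-\frac{1+2kt}v\Big\},$$
$$T_1=\frac{b-1-\rho}k+\frac{\rho}{k-p},\qquad T_2=H(n,b-2),\qquad T_0=\max(T_1,T_2).$$
Here $0<p\le k-1$, $1<kt\le2$ and $\gamma\ge0$. Since $\gamma+pt^2=t\{2-(k-p)t\}$,
$$G\ge(v-k)t/\bar r,\quad\text{with equality if } t=1/(k-p). \tag{6}$$
If $\bar r\ge2$, then $p<k/2$, so that $t=1/(k-p)$ and $\gamma>0$. Indeed, $p<1$ when $\rho=v-1$, while $v-k\le(b-2)k/2$ settles the case $\rho=b-1$.

**Theorem 1.** *Every primal in $D$ satisfies* (a) $A_{cc}\ge B_{cc}$, (b) $A_{tt}(s)\ge B_{tt}(s)$ *and* (c) $A_{ct}\ge B_{ct}$, *where*
$$B_{cc}=\frac2{\bar r}+\frac{2(G+\kappa\Delta_0)}{v-1},\qquad B_{tt}(s)=2\Big(1+\frac{sT_0}{bs-1}\Big),$$
$$B_{ct}=1+\frac1{\bar r}+\frac{T_0}b+\frac{G+(1+\gamma)\Delta_0}v .$$

The proof needs two lemmas. The first exploits the dimension bound $\rho$ in the presence of unequal replication.

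**Lemma 1.** *Let $\Phi=\sum_i(2t\|a_i\|^2-t^2a_i^T\tilde Ca_i)$. Then $\Phi\ge G+\gamma\Delta$. Equality holds if and only if $d$ is binary and equireplicate and $P$ has $\rho$ positive eigenvalues, all equal.*

*Proof.* By (1),
$$\Phi=\gamma\sum_i\|a_i\|^2+t^2\sum_{i,l}r_l(a_i^Ta_l)^2,\qquad \sum_i\|a_i\|^2\ge\frac{v-k}{\bar r}+\Delta .$$
The matrix $M=\sum_i r_i^{1/2}a_ia_i^T$ is nonnegative definite, with rank at most $\rho$. Symmetrizing in $i$ and $l$ and using $r_i+r_l\ge2(r_ir_l)^{1/2}$, we get
$$\sum_{i,l}r_l(a_i^Ta_l)^2\ge\sum_{i,l}(r_ir_l)^{1/2}(a_i^Ta_l)^2=\mathrm{tr}(M^2)\ge\frac{\{\mathrm{tr}(M)\}^2}\rho. \tag{7}$$
The function $x^{-1/2}-x^{1/2}/b$ is strictly convex for $x>0$. So (1) also gives
$$\mathrm{tr}(M)\ge\sum_i\big(r_i^{-1/2}-r_i^{1/2}/b\big)\ge(v-k)\,\bar r^{-1/2}>0. \tag{8}$$
The left side of (7) is therefore at least $p(v-k)/\bar r$, which proves the inequality.

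Equality in both steps of (8) means that $d$ is binary and equireplicate. In that case $M=\bar r^{-1/2}P$, and every step is an equality except possibly the last one in (7). That step is an equality exactly when $M$ has $\rho$ equal positive eigenvalues. □

**Lemma 2.** *Every primal in $D$ satisfies $T\ge H(n,b-2)$.*

The $b-1$ positive eigenvalues of $\tilde C$ have sum at most $n$. If they were integers, we would have $T\ge H(n,b-1)$. They need not be integers, but Lemma 2 shows that the conclusion survives with $b-2$ in place of $b-1$. Its proof is in the appendix.

*Proof of Theorem 1.* (b) The matrix $P$ has at most $\rho$ nonzero eigenvalues. They lie below $k$ by connectedness, and $\mathrm{tr}(P)\ge v-k$ by (1). Since $1/(k-x)$ is convex and increasing, $T\ge T_1$. Together with Lemma 2 this gives $T\ge T_0$, and (b) follows from (2).

(c) Taking $y=a_i$ and $f=ta_i$ in (4) gives $S\ge\Phi$. Now apply Lemma 1, $T\ge T_0$ and $\Delta\ge\Delta_0$ in (2).

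(a) Taking $y=a_i-\bar a$ and $f=ta_i$ in (4) shows that the last sum in (3) is at least $\Phi-2tv\|\bar a\|^2$. The $j$th entry of $v\bar a$ is $\sum_i n_{ij}(r_i^{-1}-\bar r^{-1})$. By the Cauchy–Schwarz inequality,
$$v^2\|\bar a\|^2\le k\sum_{i,j}n_{ij}(r_i^{-1}-\bar r^{-1})^2=k\Delta .$$
Hence Lemma 1 yields
$$\mathrm{tr}(C^+)\ge\frac{v-1}{\bar r}+G+\Big(1+\gamma-\frac{1+2kt}v\Big)\Delta. \tag{9}$$

We check the sign of the coefficient of $\Delta$. For $v\ge5$ it is at least $\gamma$, because $kt\le2$. For $v=4$ it is again at least $\gamma$, because $kt\le3/2$, unless $(b,v,k)=(3,4,2)$. For $v=3$ it equals $2/9$. In all these cases it equals $\kappa$, and (a) follows.

For $(b,v,k)=(3,4,2)$, the blocks of a connected primal form a star or a path. Then $\mathrm{tr}(C^+)$ is $9/2$ or $5$, and both exceed the required value $10/3$. □

The bound $T\ge T_1$ is the familiar harmonic mean bound on canonical efficiency factors, applied to the dual (cf. Roy, 1958), and we claim no novelty for that step. The new ingredients are the two lemmas and (9).

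*3.2 Comparison with the earlier bounds*

Let $L=(v-1)^2/\{b(k-1)\}$ and $\tilde L=(b-1)^2/n$. In our notation, the bounds of Mukerjee (2023, Theorem 1) are
$$B^0_{cc}=\frac{2L}{v-1},\qquad B^0_{tt}(s)=2\Big(1+\frac{s\tilde L}{bs-1}\Big),$$
$$B^0_{ct}=1+\frac1{\bar r}+\frac{\tilde L}b+\frac{\Delta_0}v+\frac{(v-k)/\bar r+\Delta_0}{vk}.$$

**Proposition 1.** (a) $B_{cc}\ge B^0_{cc}$, *with equality only when $b\ge v$ and $\bar r$ is an integer.*

(b) $B_{tt}(s)\ge B^0_{tt}(s)$, *strictly whenever $b>v$ or $T_2>\tilde L$.*

(c) $B_{ct}>B^0_{ct}$ *in all cases.*

*Proof.* (a) Put $t_0=(v-1)/\{v(k-1)\}$, so that $t_0<2/k$ and $L=\{v-1+(v-k)t_0\}/\bar r$. If $b<v$, then $t>t_0$, and (6) gives strict inequality. If $b\ge v$, then $t=t_0$ and $B_{cc}-B^0_{cc}=2\kappa\Delta_0/(v-1)$. Here $\gamma>0$, so $\kappa>0$ by the discussion after (9). Finally, $\Delta_0=0$ only for integer $\bar r$.

(b) The quantity $T_1$ is the sum of the reciprocals of $b-1$ positive numbers with total $n$. These numbers are not all equal when $b>v$.

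(c) We have $T_0\ge\tilde L$ and $k\gamma=1-(kt-1)^2$. Hence, by (6),
$$v(B_{ct}-B^0_{ct})\ge\frac{kt-1}k\Big\{\frac{v-k}{\bar r}-(kt-1)\Delta_0\Big\}.$$
As $0<kt-1\le1$, it suffices to show that $\bar r\Delta_0<v-k$. Write $\bar r=r_0+\alpha$, where $r_0=\lfloor\bar r\rfloor\ge1$. Since $\bar r<b$, we have $b\ge r_0+1$. So (5) gives
$$\bar r\Delta_0=\frac{v\alpha(1-\alpha)}{r_0(r_0+1)}<\frac{v(1-\alpha)}{r_0+1}\le v\Big(1-\frac{\bar r}b\Big)=v-k.\qquad\square$$

Table 1 shows some values. In its first two rows, the new bounds are the exact minima, by Theorem 2 below.

Table 1. *Earlier and new lower bounds*

| $(b,v,k)$ | $B^0_{cc}$ | $B_{cc}$ | $B^0_{tt}(1)$ | $B_{tt}(1)$ | $B^0_{ct}$ | $B_{ct}$ |
|---|---|---|---|---|---|---|
| (10, 5, 3) | 0.400 | 0.400 | 2.720 | 2.726 | 1.513 | 1.520 |
| (6, 15, 5) | 1.167 | 1.238 | 2.667 | 2.667 | 1.844 | 1.889 |
| (8, 5, 3) | 0.500 | 0.503 | 2.737 | 2.743 | 1.561 | 1.569 |
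| (100, 150, 3) | 1.490 | 1.651 | 3.320 | 3.455 | 2.317 | 2.543 |

**Remark 1.** If $k\ge v$, the trivial inequalities $T\ge(b-1)/k$ and $S\ge0$, together with (3), give Theorem 1 with $T_0=(b-1)/k$, $G=\gamma=0$ and $\kappa=1-1/v$. These bounds are also at least as large as the earlier ones. When $v$ divides $k$, they are attained by placing each control $k/v$ times in every block.

## 4. *A*-optimal and *A*-efficient designs

*4.1 Case when a BIB or linked block design exists*

**Theorem 2.** *For a primal $d$ in $D$, the following are equivalent:*

(i) $A_{cc}=B_{cc}$;

(ii) $A_{ct}=B_{ct}$;

(iii) *$d$ is a BIB design or a linked block design.*

*Such a primal also has $A_{tt}(s)=B_{tt}(s)$ for every $s$, and hence minimizes all three A-criteria over $D$.*

*Proof.* We first show that (iii) is the equality condition of Lemma 1. For a binary equireplicate primal, $N^TN=\bar rP+(\bar rk/b)1_b1_b^T$. If $\rho=b-1$, the condition on $P$ says that $N^TN$ is completely symmetric, that is, $d$ is a linked block design. If $\rho=v-1$, it says that $NN^T$ is a positive multiple of the identity on the vectors orthogonal to $1_v$, that is, $d$ is a BIB design. Also, by Fisher's inequality, every linked block design has $\rho=b-1$ and every BIB design has $\rho=v-1$.

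By the proof of Theorem 1, either of (i) and (ii) forces equality in Lemma 1, and so implies (iii).

Conversely, assume (iii). Then $\Delta=\Delta_0=0$ and $\bar a=0$. Moreover $\bar r\ge2$, so $t=1/(k-p)$. The $\rho$ positive eigenvalues of $P$ all equal $p$, whence $T=T_1$. Since $T\ge T_0\ge T_1$, we get $T=T_0$. Each $a_i$ lies in the column space of $P$, so $\tilde C(ta_i)=a_i$. Thus $S=\Phi=G$. Substitution in (2) and (3) gives all three equalities. □

These primals therefore minimize every nonnegative combination of the three criteria, including the average variance over all pairs of the $v+bs$ treatments. Mukerjee (2023, Subsection 4.1) found guaranteed efficiencies as low as 0.978 (*tt*) and 0.959 (*ct*) for BIB designs, and 0.976 (*ct*) and 0.941 (*cc*) for linked block designs. The true efficiencies are all 1.

*4.2 Case of arbitrary parameters*

Write $v-k=(b-1)q+h$, where $q$ and $h$ are integers and $0\le h\le b-2$. Then $0\le q\le k-1$, and $h=0$ if $q=k-1$. Fill a $k\times b$ array as follows, using disjoint sets of controls in different rows:

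- each of $q$ rows contains $b$ distinct controls;
- one row contains $h+1$ distinct controls, each at least once;
- each of the other $k-q-1$ rows repeats a single control $b$ times.

This uses $qb+(h+1)+(k-q-1)=v$ controls. Let $d^\#$ be the primal whose blocks are the columns. When $n=b-1$, it is the queen-bee design discussed by Bailey and Cameron (2013).

**Theorem 3.** *The primal $d^\#$ belongs to $D$ and has $T=H(n,b-1)$. Consequently*
$$H(n,b-2)\le\min_D T\le H(n,b-1).$$
*Moreover, with $m=\lfloor n/(b-1)\rfloor$ and for every $s$, the $A_{tt}$-efficiency of $d^\#$ satisfies*
$$\frac{B_{tt}(s)}{A_{tt}(s)}\ \ge\ 1-\frac{2m+1}{m(m+2)(b-1)}\ \ge\ 1-\frac1{b-1}. \tag{10}$$

*Proof.* The row with $h+1$ controls divides the blocks into $h+1$ groups. Let $\Pi$ be the orthogonal projector onto the vectors that are constant on each group. Adding the contributions of the rows gives
$$\tilde C=(k-q-1)Q+I_b-\Pi .$$
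On the vectors orthogonal to $1_b$, its eigenvalues are $k-q-1$ and $k-q$, with multiplicities $h$ and $b-1-h$. Those that occur are positive integers, differ by at most one, and have total $n$. So $d^\#$ is connected and has $T=U$, where $U=H(n,b-1)$. The lower bound on $\min_DT$ is Lemma 2.

By (5), $U-T_2\le(2m+1)/\{m(m+1)\}$. Also $U\ge(b-1)/(m+1)$. Therefore
$$1-\frac{B_{tt}(s)}{A_{tt}(s)}=\frac{U-T_0}{b-s^{-1}+U}\le\frac{2m+1}{m(m+2)(b-1)}.\qquad\square$$

Thus the ratio of $B_{tt}(s)$ to the true minimum tends to 1 as $b\to\infty$, uniformly in $v$, $k$ and $s$. The earlier bound lacks this property. Suppose that $k$ is fixed and $n/b\to y$, where $m<y<m+1$. By Theorem 3,
$$\frac{B^0_{tt}(s)}{\min_DA_{tt}(s)}\longrightarrow\frac{1+1/y}{1+(2m+1-y)/\{m(m+1)\}}<1 .$$
For example, the limit is $20/21$ when $k=3$ and $\bar r=2$.

The replications in $d^\#$ are very unequal. The next result shows that large replications cannot in general be avoided.

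**Proposition 2.** *Let $v-k\le b-1$. A primal in $D$ with largest replication $r_{\max}$ satisfies*
$$T\ge H(n,b-1)+\frac1{k-1}\Big(\frac b{r_{\max}^2}-1\Big).$$
*Hence every $A_{tt}$-optimal primal has $r_{\max}\ge\sqrt b$.*

*Proof.* Here $H(n,b-1)=(b-1)/k+(v-k)/\{k(k-1)\}$. For $0\le x<k$,
$$\frac1{k-x}=\frac1k+\frac x{k(k-1)}+\frac{x(x-1)}{k(k-1)(k-x)}\ge\frac1k+\frac x{k(k-1)}+\frac{x(x-1)}{k(k-1)^2}.$$
Sum this over the $b-1$ eigenvalues of $P$ on the vectors orthogonal to $1_b$, and recall that $\mathrm{tr}(P)\ge v-k$. It remains to bound $\mathrm{tr}(P^2-P)$. The entries $\lambda_{il}$ of $NN^T$ are nonnegative integers with total $bk^2$, and $\lambda_{ii}\ge r_i$. So
$$\mathrm{tr}(P^2-P)=\sum_{i\ne l}\frac{\lambda_{il}^2}{r_ir_l}+\sum_i\frac{\lambda_{ii}(\lambda_{ii}-r_i)}{r_i^2}-k(k-1)\ge\frac{bk(k-1)}{r_{\max}^2}-k(k-1).\qquad\square$$

For non-integer $\bar r$, Mukerjee (2023, Section 7) asked whether a direct construction can beat the nearly equireplicate primals obtained by deleting or repeating blocks. Under $A_{tt}$ it can. If $v-k\le b-1$ and $\lceil\bar r\rceil^2<b$, then $d^\#$ beats every primal whose replications differ by at most one. A gain is possible in small cases too.

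**Example 1.** For $(b,v,k)=(8,10,4)$, the primal $d^\#$ consists of the blocks $\{1,2,3,i\}$, $i=4,\dots,10$, with one of them repeated. It has $T=9/4$, while $T_0=\tilde L=49/22$. Its $A_{tt}$-efficiency at $s=1$ is thus 0.9975, against the 0.995 obtained by block deletion in Mukerjee (2023, Example 3). □

The primal $d^\#$ is aimed at *tt* contrasts only. It may leave some controls unreplicated, and it can be poor under the other two criteria.

*4.3 Case of few controls and many blocks*

**Proposition 3.** *Fix $v$ and $k$, and let $b\to\infty$. There are primals for which $A_{cc}-B_{cc}$, $A_{tt}(s)-B_{tt}(s)$ and $A_{ct}-B_{ct}$ are all $O(b^{-3})$, whether or not $\bar r$ is an integer.*

*Proof.* Take as many complete copies as possible of the set of all $k$-subsets of the controls. Fill the remaining $O(1)$ blocks with arbitrary $k$-subsets. Then $r_i^{-1}-\bar r^{-1}=O(b^{-2})$ and $\Delta=O(b^{-3})$.

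Let $K$ be the $v\times v$ matrix with entries $(r_ir_l)^{1/2}a_i^Ta_l$. It is singular, has the same nonzero eigenvalues as $P$, and equals $p(I_v-v^{-1}1_v1_v^T)+O(b^{-1})$. So its $v-1$ nonzero eigenvalues are $p+O(b^{-1})$, and their mean is exactly $p$ by binarity. Taylor expansion gives $T=T_1+O(b^{-2})$.

The numbers $r_ia_i^T\tilde C^+a_i$ are the diagonal entries of $K(kI_v-K)^{-1}$. They differ from a common constant by $O(b^{-1})$, and their sum is $(v-k)t+O(b^{-2})$. Hence $S=G+O(b^{-3})$. The last sum in (3) is at most $S$, so the claim follows from (2), (3) and Theorem 1. □

In the same limit, $T_1-\tilde L\to(v-k)^2/\{vk^2(k-1)\}>0$. So the earlier *tt* and *ct* bounds fall short of the minima by at least a positive multiple of $1/b$.

## 5. *MV*-efficiency

The *MV*-criteria replace each average variance by the corresponding maximum. As in Mukerjee (2023, Section 5), they are bounded below by $B_{cc}$, $B_{tt}(1)$ and $B_{ct}$, so Proposition 1 improves those bounds as well. For *ct* contrasts and binary primals, more can be said.

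**Proposition 4.** *Every binary primal in $D$ satisfies*
$$MV_{ct}\ge1+\frac{vb(B_{ct}-1)-(v+b-1)}{b(v-k)},$$
*with equality if and only if it is a BIB or linked block design.*

*Proof.* The contrast between control $i$ and a test treatment in block $j$ has variance $1+V_{ij}$. Here $V_{ij}$ is the variance of the estimated mean yield of control $i$ in block $j$, based on the primal. The hat matrix of the primal has trace $v+b-1$, so $\sum_{i,j} n_{ij}V_{ij}=v+b-1$; this is the identity of Foster (1949). Hence the $b(v-k)$ values $V_{ij}$ with $n_{ij}=0$ add up to $vb(A_{ct}-1)-(v+b-1)$. Theorem 1(c) gives the inequality, and Theorem 2 shows that only the stated designs can attain it.

For a linked block design, $\tilde C^+$ is completely symmetric, and so $V_{ij}$ depends only on $n_{ij}$. The same holds for a BIB design, with $C^+$ in place of $\tilde C^+$. Equality follows in both cases. □

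For $(b,v,k)=(8,5,3)$, this bound is 1.672, compared with $B^0_{ct}=1.561$. The primal in Mukerjee (2023, Example 1), whose reported $MV_{ct}$-efficiency is 0.903, therefore has efficiency above 0.96 among binary primals.

## 6. Concluding remarks

The new bounds settle all three *A*-optimality problems whenever a BIB or linked block design exists. They also settle the *tt* problem for all parameters, up to the relative error in (10).

We have not found the exact minimum of $A_{tt}(s)$ in general. The primal $d^\#$ does not always achieve it: when a BIB design exists, that design has a value of $T$ smaller by $(v-k)/\{vk(k-1)\}$. This also shows that the order $1/b$ in (10) cannot be improved for $d^\#$.

We have no uniform counterpart of Theorem 3 for $A_{cc}$ or $A_{ct}$. When $b$ and $v$ are both large and $k$ is small, second-moment bounds on $A_{cc}$ (see Cheng, 1978, and, for equal replication, John and Williams, 1995) can exceed $B_{cc}$. It would be useful to combine them with Lemma 1. Extending Proposition 4 to non-binary primals is also open.

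## Appendix: Proof of Lemma 2

Fix a positive integer $m$ and put $\mu=1/\{m(m+1)\}$. By (5), it is enough to prove that
$$T\ge\mu\{(b-2)(2m+1)-n\}. \tag{A.1}$$

*Step 1: a decomposition of $\tilde C$.* Call two distinct plots of the primal *mates* if they carry the same control. For a plot $\omega$ carrying control $i$, put $x_\omega=1/r_i$. For blocks $j$ and $l$, possibly equal, let $w_{jl}$ be the sum of $x_\omega$ over all ordered pairs $(\omega,\omega')$ of mates with $\omega$ in block $j$ and $\omega'$ in block $l$. Put $c_j=\sum_{\omega\in j}(1-x_\omega)$. Then $W=(w_{jl})$ is symmetric with nonnegative entries. Whether or not $d$ is binary,
$$\tilde C=\mathrm{diag}(c_1,\dots,c_b)-W,\qquad\sum_lw_{jl}=c_j,\qquad\sum_jc_j=n .$$
Connectedness gives $c_j>0$.

*Step 2: trial vectors.* Define
$$\theta_j=\min\{1,(m+1)/c_j\},\qquad\varepsilon_j=m+1-\theta_jc_j,\qquad z_j=\mu\theta_j(m+\varepsilon_j).$$
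Thus $\varepsilon_j\ge0$, and $\varepsilon_j>0$ implies $\theta_j=1$. Let $u_j$ be the $j$th unit vector, and let $g_j$ have entries $g_{jl}=\mu\theta_j\theta_lw_{jl}$. Put
$$f_j=z_ju_j+g_j,\qquad F_j=2u_j^Tf_j-f_j^T\tilde Cf_j .$$
We have $1_b^Tf_j\le\mu(m+\varepsilon_j)+\mu\theta_jc_j=\mu(2m+1)$. Apply (4) with $y=u_j-b^{-1}1_b$ and $f=f_j$, and sum over $j$. This gives $T\ge\sum_jF_j-2\mu(2m+1)$. So (A.1) will follow from
$$\sum_jF_j\ge\mu\sum_j(2m+1-c_j). \tag{A.2}$$

*Step 3: expansion.* By Step 1,
$$F_j=(2z_j-c_jz_j^2)+\{2g_{jj}(1-c_jz_j)+z_j^2w_{jj}\}+\sum_l(2z_jw_{jl}g_{jl}-c_lg_{jl}^2)+g_j^TWg_j .$$
Note that $c_jz_j=1+\mu\varepsilon_j(1-\varepsilon_j)$, and put $\eta_j=(m+\varepsilon_j)\varepsilon_j(1-\varepsilon_j)$. We treat the four terms in turn.

If $\theta_j=1$, the first term equals $\mu(2m+1-c_j)-\mu^2\eta_j$. If $\theta_j<1$, then $\eta_j=0$ and the first term equals
$$1/c_j=\mu(2m+1-c_j)+\mu(1-\theta_j)(c_j-m),$$
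where $c_j-m\ge c_j/(m+1)$. In both cases, it is at least
$$\mu(2m+1-c_j)+\mu^2\{m(1-\theta_j)c_j-\eta_j\}.$$

The second term equals $\mu^2\theta_j^2w_{jj}\{(m+\varepsilon_j)^2-2\varepsilon_j(1-\varepsilon_j)\}$, which is nonnegative.

The third and fourth terms equal, respectively,
$$\mu^2\sum_l\theta_j^2\theta_l(m-1+2\varepsilon_j+\varepsilon_l)w_{jl}^2\qquad\text{and}\qquad\mu^2\sum_{l,l'}\theta_j^2\theta_l\theta_{l'}w_{jl}w_{ll'}w_{l'j}.$$
All coefficients here are nonnegative. So we may replace $w_{jl}^2$ by the sum of $x_\omega^2$ over ordered pairs of mates in blocks $j,l$, which is no larger. Likewise, we may replace $w_{jl}w_{ll'}w_{l'j}$ by the sum of $x_\omega^3$ over ordered triples of mutual mates in blocks $j,l,l'$.

Let $\theta_\omega$ and $\varepsilon_\omega$ denote the values for the block containing $\omega$. Now sum over $j$. Write $c_j=\sum_lw_{jl}$ in the term $m(1-\theta_j)c_j$. In that term and in the term containing $\varepsilon_l$, interchange the two mates of each ordered pair. The result is
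$$\sum_jF_j\ge\mu\sum_j(2m+1-c_j)+\mu^2\sum_j\Big(\sum_{\omega\in j}\Gamma_\omega-\eta_j\Big),$$
where, with $\omega'$ and $\omega''$ ranging over the mates of $\omega$,
$$\Gamma_\omega=\sum_{\omega'}\Big\{m(1-\theta_{\omega'})x_\omega+x_\omega^2\theta_\omega^2\theta_{\omega'}(m-1+2\varepsilon_\omega)+x_\omega^2\theta_\omega\theta_{\omega'}^2\varepsilon_\omega\Big\}+x_\omega^3\theta_\omega^2\sum_{\omega'\ne\omega''}\theta_{\omega'}\theta_{\omega''}.$$
It therefore suffices to prove, for each block $j$, that
$$\sum_{\omega\in j}\Gamma_\omega\ge\eta_j. \tag{A.3}$$
Since $\Gamma_\omega\ge0$, this is trivial unless $0<\varepsilon_j<1$. Fix such a block and write $\varepsilon=\varepsilon_j$. Then $\theta_j=1$.

*Step 4: the contribution of one plot.* Let $\omega$ be a plot in block $j$ with at least one mate, so that $x=x_\omega\le1/2$. Let $\delta$ be the mean of $1-\theta_{\omega'}$ over its $x^{-1}-1$ mates. The mean of $\theta_{\omega'}^2$ is at least $(1-\delta)^2$, and $\theta_{\omega'}\theta_{\omega''}\ge\theta_{\omega'}+\theta_{\omega''}-1$. Hence $\Lambda_\omega=\Gamma_\omega/\{x(1-x)\}$ satisfies
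$$\begin{aligned}\Lambda_\omega&\ge m\delta/x+(1-\delta)(m-1+2\varepsilon)+(1-\delta)^2\varepsilon+(1-2x)(1-2\delta)\\&=m+3\varepsilon-2x+\delta\{m(x^{-1}-1)-1+4x-4\varepsilon\}+\delta^2\varepsilon\\&\ge m+3\varepsilon-2x+\delta(2-4\varepsilon)+\delta^2\varepsilon .\end{aligned}$$
The last step uses $m\ge1$ and $x^{-1}+4x\ge4$.

If $\varepsilon\le1/2$, the final expression is at least $m+3\varepsilon-2x$. If $\varepsilon>1/2$, then $2x\le1$ and $\varepsilon\ge2\varepsilon-1$ show that it is at least $m+\varepsilon+(2\varepsilon-1)(1-\delta)^2$. In either case,
$$\Lambda_\omega\ge\min\{m+\varepsilon,\ m+3\varepsilon-2x_\omega\}. \tag{A.4}$$

*Step 5: integrality.* In this step, sums run over the plots of block $j$ that have a mate. Let $X=\sum x_\omega$. Then $c_j+X$ is the number of these plots, and $c_j=m+1-\varepsilon$. So $X-\varepsilon$ is an integer, and either $X=\varepsilon$ or $X>1$.

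If $X=\varepsilon$, then every $x_\omega\le\varepsilon$. Thus $\sum x_\omega(1-x_\omega)\ge\varepsilon(1-\varepsilon)$, and (A.4) gives $\Lambda_\omega\ge m+\varepsilon$. Hence $\sum\Gamma_\omega\ge\eta_j$.

If $X>1$, then $\sum x_\omega(1-x_\omega)\ge X/2>1/2$, and (A.4) gives $\Lambda_\omega\ge m-1+2\varepsilon$. Hence
$$\sum\Gamma_\omega\ge\frac{m-1}2+\varepsilon\ge(m-1)\varepsilon(1-\varepsilon)+\varepsilon(1-\varepsilon^2)=\eta_j .$$

This proves (A.3), and with it (A.2) and the lemma. □
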